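# Characterization of Achievable Regret Bounds in Stochastic Bandits: A Finite-Time Converse to the Lai–Robbins Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which gap-dependent regret bounds can be achieved in $K$-armed Gaussian bandits with horizon $T$. Let $R_k(\Delta)$ be the desired bound when arm $k$ is best and the suboptimality gaps are $\Delta$. The change-of-measure argument of Lai and Robbins leads to the constraint
$$R_k(\Delta)\ \ge\ \sum_i \Delta_i\sup_{0<\delta\le1}\frac{2}{(\Delta_i+\delta)^2}\log^+\frac{T\delta}{R_i(\Delta+\delta)},$$
where $\log^+x=\max(0,\log x)$. We show that this constraint is also sufficient for every bound that is concave in the inverse squared gaps. The necessary and the sufficient condition differ by a factor arbitrarily close to one outside the logarithm and by a constant inside it. The constant does not depend on $K$, $T$, or the bound. The algorithm also works against stochastically constrained adversaries. For completely arbitrary bounds, which may depend on the means and on a budget of corrupted observations, we give a second characterization, tight within a factor of $\mathcal O(K^4\log\log T)$.

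## 1 Introduction

Regret bounds for stochastic multiarmed bandits come in many shapes. The classical leading term is $\sum_{i\ne k}\frac{\log T}{\Delta_i}$, where $k$ is the best arm (Lai and Robbins, 1985; Auer et al., 2002). The argument of the logarithm has since been reduced to $T\Delta_i^2$ (Lai, 1987; Auer and Ortner, 2010), and further to quantities that depend on all the gaps (Lattimore, 2018). Masoudian and Seldin (2021) obtained a refinement of this type for the Tsallis-INF algorithm of Zimmert and Seldin (2021). With $S=\sum_{i\neq k}1/\Delta_i$, their leading term is $S\log\frac{(K-1)T}{S^2}$, and it holds against stochastically constrained adversaries (Wei and Luo, 2018). Each of these results pairs one formula with one algorithm. We ask which formulas are possible at all.

One obstruction is well known. If arm $i$ is improved until it leads by $\delta$, then the gaps of the other arms become $\Delta+\delta$. An algorithm that promises regret $R_i(\Delta+\delta)$ on the modified instance must pull arm $i$ often enough on the original instance to tell the two apart. Finite-time forms of this argument are given by Garivier et al. (2019), Lattimore and Szepesvári (2020, Lemma 16.3), and Balsubramani (2026). They tie the value of a regret bound at one instance to its values at other instances.

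Converses are known for particular families of bounds. Lattimore (2015) found, up to constants, the achievable bounds that depend on the best arm but not on the gaps. Lattimore (2018) gave nearly matching finite-time upper and lower bounds that treat all arms alike. Hadiji (2019) and Zhu and Nowak (2020) found the achievable exponents for adaptation to smoothness and to the number of best arms. The decision-estimation coefficient (Foster et al., 2021, 2023) and the allocation-estimation coefficient (Wagenmaker and Foster, 2023) apply to general models, but they address the minimax regret and the time needed to reach the asymptotic rate, respectively. To our knowledge, no earlier result decides whether a given gap-dependent bound is achievable with its leading constant.

We make four contributions. Table 1 places them next to prior work.

| Family of bounds | Prior work | This paper |
|---|---|---|
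| Independent of the gaps | Characterized up to constants (Lattimore, 2015) | Special case of Corollary 3 |
| Independent of the arm labels | Order (Lattimore, 2018); upper bound (Masoudian and Seldin, 2021) | Special case, with the leading constant (Corollary 4) |
| Concave in the inverse squared gaps | Necessary condition | Necessary and sufficient, with the leading constant (Theorem 1) |
| Arbitrary | Necessary conditions | Characterized within $\mathcal O(K^4\log\log T)$ (Theorem 5) |

*Table 1: Achievability of regret bounds at a finite horizon.*

1. We prove that the finite-time Lai–Robbins inequality is sufficient as well as necessary for concave bounds. The result keeps the leading constant and is uniform in $K$, $T$, and the gaps.
2. We give one explicit algorithm that takes the desired bound as input and attains it. Deriving a new regret bound then amounts to evaluating a formula.
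3. As illustrations, we derive a gap-dependent trade-off between arms, and we show that the logarithm of Masoudian and Seldin (2021) is the Jensen relaxation of the optimal symmetric bound.
4. We characterize achievability without any assumption on the bound, within a factor of $\mathcal O(K^4\log\log T)$. This covers structured bandits with finitely many arms and corrupted observations.

## 2 Problem Setting

There are $K\ge2$ arms and the horizon $T$ is known. In round $t$ the learner plays an arm $I_t$ and observes its loss $\ell_{t,I_t}$. We consider three regimes, each with a constant $\kappa$.

* *Gaussian* ($\kappa=1$): the losses are independent, with $\ell_{t,i}\sim\mathcal N(\mu_i,1)$.
* *Bounded stochastic* ($\kappa=\frac14$): the loss vectors are i.i.d. in $[0,1]^K$.
* *Stochastically constrained adversarial* ($\kappa=\frac12$): the loss vectors are in $[0,1]^K$. Given the past, $\ell_t$ is independent of $I_t$, and the differences between its expected coordinates are fixed numbers.

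In each regime $k$ denotes a best arm, which need not be unique, and $\Delta_i$ is the expected excess loss of arm $i$ over arm $k$. The pseudo-regret is $\overline{Reg}_T=\mathbb E\sum_{t=1}^T\Delta_{I_t}$.

A *regret bound* is a tuple $R=(R_1,\dots,R_K)$ of functions $R_i:[0,\infty)^K\to[1,\infty]$, where $R_i$ ignores coordinate $i$ and is nonincreasing in the other coordinates. Monotonicity means that a promise made for gaps $\Delta$ also covers larger gaps, as it does under the self-bounding constraint of Zimmert and Seldin (2021). We say that $R$ is *achievable up to gap $D$* if some algorithm has $\overline{Reg}_T\le R_k(\Delta)$ for every Gaussian instance with gaps at most $D$ and every best arm $k$.

A regret bound $F$ is *concave* if $F_i(\Delta)=f_i\big((\Delta_j^{-2})_{j\ne i}\big)$ for finite concave functions $f_i$, with the values at zero gaps defined as limits. Since the $f_i$ are concave and nonnegative,
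$$F_i(\theta\Delta)\le\theta^{-2}F_i(\Delta)\qquad\text{for }0<\theta\le1. \tag{1}$$
Examples are $1+\sum_{j\ne i}\frac{\log T}{\Delta_j}$, $\sqrt{KT}$, and arbitrary arm-dependent constants. The class is closed under sums and minima.

**Additional Notation:** We write $N_i$ for the number of pulls of arm $i$, and $\Delta+\delta$ for the vector obtained by adding $\delta$ to every coordinate. Inequalities between vectors are coordinatewise. The $\mathcal O$ notation hides absolute constants only. The letter $c$ denotes constants whose value may change from place to place.

## 3 Background: the Lai–Robbins Inequality

We use two published results. First, for any algorithm, any two Gaussian instances $\mu,\mu'$, and any event with probabilities $p$ and $p'$ under them,
$$\sum_i\mathbb E_\mu[N_i]\frac{(\mu_i-\mu_i')^2}{2}\ \ge\ \mathrm{kl}(p,p')\ \ge\ \max\Big\{p\log\frac1{p'}-\log2,\ \ 2(p-p')^2\Big\} \tag{2}$$
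(Garivier et al., 2019). Applying (2) to the modification described in the introduction suggests the following definition. For $H>0$ and a regret bound $R$, let
$$\mathcal L_HR(\Delta)=\sum_{i=1}^K\Delta_i\sup_{0<\delta\le1}\frac{2}{(\Delta_i+\delta)^2}\log^+\frac{H\delta}{R_i(\Delta+\delta)}. \tag{3}$$
We write $R\ge\lambda\mathcal L_HR$ if $R_k(\Delta)\ge\lambda\mathcal L_HR(\Delta)$ for all $k$ and all $\Delta\in[0,1]^K$ with $\Delta_k=0$. Note that $\mathcal L_{H/\lambda}R=\mathcal L_H(\lambda R)$.

Second, in each of the three regimes there is an algorithm whose pseudo-regret on $m$ arms over $n\ge m$ rounds is at most $40\sqrt{mn}$ when the gaps are at most one. In the Gaussian regime this is MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Theorem 9.1). In the other two it is Tsallis-INF with importance-weighted estimates (Zimmert and Seldin, 2021, Theorem 1).

Let $\mathrm{Search}(\mathcal C,\varepsilon)$ run this algorithm on a set of arms $\mathcal C$ for $n=\lceil1600|\mathcal C|/\varepsilon^2\rceil$ rounds and return the arm $a$ played in a uniformly random one of them. Conditionally on the past,
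$$\mathbb E\Big[\Delta_a-\min_{i\in \mathcal C}\Delta_i\Big]\le\varepsilon, \tag{4}$$
and the expected regret of the run relative to the best arm in $\mathcal C$ is at most $\varepsilon n$.

## 4 Main Results

We first treat concave bounds, for which the characterization is sharp. We then drop all assumptions on the bound, at the price of a weaker factor.

### 4.1 A converse to the Lai–Robbins inequality

**Theorem 1.** *For every $\gamma\in(0,1)$ there is a constant $c$, depending only on $\gamma$, such that the following holds for all $K$, all $T$, and every regret bound $R$.*

*(a) If $R$ is achievable up to gap $4$, then $R\ge(1-\gamma)\,\mathcal L_{T/c}R$.*

*(b) If $R$ is concave and $R\ge(1+\gamma)\,\mathcal L_{cT}R$, then $R$ is achievable up to gap $1$. If only $F\le R\le\alpha F$ for a concave bound $F$, the same holds with $\alpha c$ in place of $c$.*

Part (a) is a version of the classical argument. It needs a wider range of gaps because improving one arm enlarges the gaps of the others. Part (b) is the new direction, and its conclusion loses no constant. It follows from the next theorem, which applies to every concave bound, whether achievable or not.

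**Theorem 2.** *For every $\gamma\in(0,1)$ there is a constant $c$, depending only on $\gamma$, with the following property. Given a concave bound $F$, Algorithm 1 satisfies, in each of the three regimes and for all gaps $\Delta\in[0,1]^K$,*
$$\overline{Reg}_T\le(1+\gamma)\,\kappa\sup_{\Delta\le\Delta'\le1,\ \Delta'_k=0}\mathcal L_{cT}F(\Delta')+\gamma F_k(\Delta).$$

Both theorems are proved in Section 5. If constant factors are ignored, the two parts of Theorem 1 become a single condition on a single range of gaps.

**Corollary 3.** *There is an absolute constant $c$ such that for every concave bound $R$:*

* *if $R$ is achievable up to gap $1$, then $cR\ge\mathcal L_T(cR)$;*
* *if $R\ge\mathcal L_TR$, then $cR$ is achievable up to gap $1$.*

For constant bounds $R_i=B_i\le T/e$, the supremum of (3) over $\Delta$ with $\Delta_k=0$ is $\sum_{i\ne k}\frac{T}{2eB_i}$ at $H=T$. This recovers the frontier of Lattimore (2015).

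For a gap-dependent example, take two arms with gap $x$ and
$$R_1=A(1+x^{-p}),\qquad R_2=B(1+x^{-q}),\qquad p,q\in[0,1),\quad A,B\in[1,T].$$
When arm 1 is best, the inequality is tightest at $x$ and $\delta$ of order $(B/T)^{1/(1+q)}$, and symmetrically for arm 2. Up to constants depending on $p$ and $q$, the bound is therefore achievable exactly when
$$A^{1+q}B^{1-p}\ge T^{1-p}\qquad\text{and}\qquad A^{1-q}B^{1+p}\ge T^{1-q}.$$

The next corollary identifies the right argument of the logarithm. It allows an extra regret of $b_i$ on the instances where arm $i$ is best.

**Corollary 4.** *Let $\gamma\in(0,1)$ and $b_1,\dots,b_K\ge0$. In each regime there is an algorithm that, for all gaps at most one, has $\overline{Reg}_T\le c\sqrt{KT}+b_k$ and, if the best arm is unique,*
$$\overline{Reg}_T\le(2+\gamma)\kappa\sum_{i\ne k}\frac1{\Delta_i}\log\Big(1+\frac{T\Delta_i}{S+b_i}\Big)+cS+b_k. \tag{5}$$
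*Conversely, let $R$ be a concave bound that is invariant under relabeling of the arms and achievable up to gap $4$. Then for all $\Delta\in[0,1]^K$ with a unique zero at $k$,*
$$R_k(\Delta)\ge(2-\gamma)\sum_{i\ne k}\frac1{\Delta_i}\log\Big(1+\frac{T\Delta_i}{S}\Big)-cS. \tag{6}$$
*The constant $c$ depends only on $\gamma$.*

The corollaries are proved in Appendix B. For stochastic bandits with $b=0$, the order of (5) is essentially due to Lattimore (2018).

By Jensen's inequality, the sum in (6) is at most $S\log\big(1+\frac{(K-1)T}{S^2}\big)$, which is the leading term of Masoudian and Seldin (2021). This relaxation can cost a factor of order $\log T$. With one gap equal to $T^{-1/2}$ and $\sqrt T/\log T$ gaps equal to one, the sum is of order $\sqrt T$ and the relaxation is of order $\sqrt T\log T$.

### 4.2 A general characterization for arbitrary bounds

Some assumption on $R$ is needed in Theorem 1(b). Let $K=3$, let $R$ equal $1$ when both gaps are $T^{-1/4}$, and let it equal $\infty$ otherwise. Then (3) vanishes wherever $R$ is finite, yet $R$ is not achievable for large $T$, by (2). In general one has to change several arms at once.

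Consider the Gaussian regime with arbitrary means $\mu\in\mathbb R^K$. An attacker sees each pull and its loss and may shift the observation, with total absolute shift at most $C$. Regret is measured with the gaps $\Delta(\mu)$ of the uncorrupted means.

Let $R(\mu,C)\in(0,\infty]$ be any function that is nondecreasing in $C$. Setting $R=\infty$ outside a set of instances expresses an arbitrary structural assumption, and setting $R=\infty$ for $C>0$ removes the attacker. Let $\lambda^*(R)$ be the infimum of all $\lambda$ for which one algorithm has regret at most $\lambda R(\mu,C)$ for all $\mu$, all $C$, and all attackers.

For $x\in\mathbb R^K$ and a vector $n$ of nonnegative integers, define
$$J_i(x,n)=\sup_{\mu,z\in\mathbb R^K}\frac{(n_i+1)\Delta_i(\mu)}{R(\mu,\|z\|_1)}\exp\Big(-\sum_{j:n_j>0}n_j\Big(x_j-\mu_j-\frac{z_j}{n_j}\Big)^2\Big),$$
$$\Lambda(R)=\sup_{x,\ \|n\|_1<T}\ \min_i J_i(x,n).$$

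**Theorem 5.** *With $m=\lceil8K\log(3+2\log_2T)\rceil$,*
$$K^{-2}\Lambda(R)\le\lambda^*(R)\le eKm\,\Lambda(R).$$

The upper bound is attained by playing the arm with the smallest index $J_i$ in batches of $m$ pulls. Like IMED (Honda and Takemura, 2015), the index combines a pull count with a likelihood. The supremum over reference points $x$ parallels the decision-estimation coefficient. The proof is in Section 5.5.

## 5 Proofs

### 5.1 Overview of the Key Ideas Behind the Proof of Theorem 2

The algorithm eliminates arms at dyadic scales $\delta$ by comparing them with a nearly best arm, as in Karnin et al. (2013). Each comparison first guesses the gap and then verifies the guess (Karnin, 2016) with a sequential test (Wald, 1945). Jin and Zhou (2026) also use pairwise evidence against a reference arm, to attain the asymptotic constant.

The difficulty is that (3) prescribes the confidence level $\log\frac{T\delta}{F_i(\Delta+\delta)}$ for arm $i$, and this level depends on all the other gaps. Some of those gaps may be too expensive to estimate. We also cannot afford a union bound over arms or over scales. Three observations resolve this.

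(a) We replace each gap by the scale at which its arm was removed. These scales define a random gap vector $\Delta'\ge\Delta$, and all exploration can be charged to (3) at this one vector. Overestimated gaps therefore cost nothing.

(b) Underestimated gaps affect only the risk of losing the best arm. By concavity, this risk is controlled by one second moment per arm.

(c) By monotonicity, the confidence level drops by at least $\log 2$ from one scale to the next. The risks at different scales therefore form a geometric series.

### 5.2 The Algorithm

Fix $\theta\le\frac1{20}$ such that $1/\theta$ is an integer, and set $L=\theta^{-6}$ and $M=e^{2L^2}/\theta^2$.

A *comparison* of arms $i$ and $a$ produces a number $X$ as follows.

* In the two stochastic regimes, pull $i$ once and pull $a$ for $1/\theta$ rounds. Let $X$ be the loss of $i$ minus the average loss of $a$. Set $v=(1+\theta)\kappa$ and $w=1$.
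* In the stochastically constrained regime, pull $i$ or $a$ according to a fair coin and observe the loss $\ell$. Let $X=2\ell-1$ if $i$ was pulled and $X=1-2\ell$ otherwise. Set $v=1$ and $w=\frac12$.

In both cases, given the past, $X$ has mean $d=\Delta_i-\Delta_a$ and is sub-Gaussian with variance proxy $v\le2$. The expected regret of a comparison is at most $w\Delta_i+\Delta_a/\theta$, and $vw\le(1+\theta)\kappa$.

The procedure $\mathrm{Duel}(i,a,\delta,h)$ has two stages.

1. Make $\lceil L/\delta^2\rceil$ comparisons and let $x$ be their average. If $x<\delta$, *keep* $i$.
2. Otherwise make fresh comparisons $X_1,X_2,\dots$ and let $Y_n=\sum_{s\le n}(X_s-x/2)$. *Reject* $i$ as soon as $Y_n\ge vh/x$. *Keep* $i$ if $Y_n\le-L/\delta$ occurs first, or if $\lceil6h/\delta^2\rceil$ comparisons pass without a rejection.

The following lemma is proved in Appendix A.

**Lemma 6.** *Let $\delta\le1$, $h\ge L^2$, and $D=\max(d,\delta)$. The number $Q$ of comparisons in a duel is at most $7h/\delta^2$. Conditionally on the past:*

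*(i) if $d\le0$, then $\mathbb P(\text{reject})\le e^{-h}$ and $\mathbb E Q\le7L/\delta^2$;*

*(ii) if $d\ge2\delta$, then $\mathbb P(\text{keep})\le\theta^3\delta/d$;*

*(iii) for every $d$,* $\ \mathbb EQ\le\dfrac{2vh}{(1-5\theta)D^2}\,\mathbb P(\text{reject})+\dfrac{8\theta^3h}{\delta^2}$.

**Algorithm 1.** Start with the active set $A=\{1,\dots,K\}$ and no leader. For phases $r=0,1,\dots$, with $\delta_r=2^{-r}$:

1. Set $g_i=\delta_r$ for all $i\in A$, leaving the other coordinates of $g$ unchanged. For $i\in A$ set $h_i=\log\frac{MT\delta_r}{F_i(g)}$. *Retire* (remove from $A$) every arm with $h_i<L^2$.
2. If $A$ is empty, play the leader until the end. If there is no leader, play arm 1.
3. Let $\mathcal C$ consist of $A$ and the current leader, if any. The new leader is $a=\mathrm{Search}(\mathcal C,\theta^4\delta_r)$.
4. For each $i\in A\setminus\{a\}$, run $\mathrm{Duel}(i,a,\delta_r,(1+\theta)h_i)$ and remove $i$ from $A$ if it is rejected.
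5. If $A$ had exactly one arm in line 3 and that arm was not rejected, play it until the end.

### 5.3 Proof of Theorem 2

Write $A_r$, $g_r$, $h_{i,r}$ for the values after line 1 of phase $r$, and $\mathcal C_r$, $a_r$ for the values in line 3. Since $g_r/2\le g_{r+1}\le g_r$, monotonicity and (1) give
$$h_{i,r}-\log8\le h_{i,r+1}\le h_{i,r}-\log2. \tag{7}$$
In particular, the number of phases is bounded. For the analysis we extend the environment beyond round $T$ with the same gaps, so that every phase is completed. Counting additional rounds can only increase the regret.

If $k\notin A_0$, then $F_k(\Delta)\ge F_k(1,\dots,1)>MTe^{-L^2}\ge T/\theta$, so the regret is at most $\theta F_k(\Delta)$. From now on assume $k\in A_0$.

Call phase $r$ *regular* if $k\in A_r$, and let $\rho$ be the last regular phase. By (4), given the history at the start of a regular phase,
$$\mathbb E\,\Delta_{a_r}\le\theta^4\delta_r. \tag{8}$$
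After phase $\rho$ there are two possibilities. Either the algorithm plays $k$ until the end, or $k$ is *lost*, meaning that it is rejected in phase $\rho$ or retired in phase $\rho+1$.

#### The gap vector that pays for exploration

Define $\Delta'_k=0$ and $\Delta'_i=\max(\Delta_i,\theta g_{\rho,i})$ for $i\ne k$, so that $\Delta\le\Delta'\le1$. Let $H=MT/\theta^3$. Let $W_i$ be the $i$-th term of $\mathcal L_HF(\Delta')$, and let $W=\sum_iW_i$.

Let $r$ be regular and $i\in A_r\setminus\{k\}$. For every arm $j$, either $g_{r,j}=\delta_r$, or $j\ne k$ and $g_{r,j}=g_{\rho,j}$. Hence $\Delta'+\theta\delta_r\ge\theta g_r$, and (1) gives $F_i(\Delta'+\theta\delta_r)\le\theta^{-2}F_i(g_r)$. We also have $\Delta'_i\le\Delta_i+\theta\delta_r$. Choosing $\delta=\theta\delta_r$ in (3) gives
$$W_i\ge\frac{2\Delta_i'\,h_{i,r}}{(\Delta_i+2\theta\delta_r)^2}. \tag{9}$$

For such pairs $(i,r)$ let $u_{i,r}=(\Delta_i+\delta_r)h_{i,r}/\delta_r^2$. Set $u_{i,r}=0$ for all other pairs, and let $U=\sum_{i,r}u_{i,r}$. We claim that
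$$\mathbb EU=\mathcal O(1/\theta)\,\mathbb EW\qquad\text{and}\qquad\mathbb EF_k(g_\rho)\le128F_k(\Delta). \tag{10}$$

Fix $i\ne k$ and let $r_i$ be the first $r$ with $\delta_r\le\Delta_i/4$, with $r_i=\infty$ if $\Delta_i=0$. By (7), whenever $u_{i,r+1}>0$ we have $\frac32u_{i,r}\le u_{i,r+1}\le4u_{i,r}$.

*Phases up to $r_i$.* If $i\in A_0$, let $s$ be the last phase with $s\le r_i$ and $u_{i,s}>0$. Then $\delta_s\ge\Delta_i/8$. Moreover $\Delta'_i\ge\theta\delta_s/2$, because either $s=r_i$ and $\Delta_i\ge4\delta_s$, or else $g_{\rho,i}\ge\delta_s/2$. By (9),
$$\sum_{r\le r_i}u_{i,r}\le3u_{i,s}\le\frac{27h_{i,s}}{\delta_s}=\mathcal O(W_i/\theta).$$

*Phases after $r_i$.* In a regular phase $r\ge r_i$, arm $i$ survives only if $\Delta_{a_r}>\delta_r$, or if it is kept in a duel with $d\ge3\delta_r$. By (8) and Lemma 6(ii), this has conditional probability at most $\theta^4+\theta^3\le\frac18$. Hence $\mathbb Eu_{i,r+1}\le\frac12\mathbb Eu_{i,r}$ for $r\ge r_i$, and the first claim in (10) follows.

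For the second claim, let $\Delta_i>0$. The event $g_{\rho,i}=\delta_{r_i+s}$ with $s\ge1$ requires $s$ such survivals. Therefore
$$\mathbb E\,g_{\rho,i}^{-2}\le\delta_{r_i}^{-2}\sum_{s\ge0}4^s8^{-s}\le128\Delta_i^{-2}.$$
For $\Delta_i=0$ the final bound is trivial. Jensen's inequality for $f_k$, together with (1), gives the second claim.

#### Regret in the regular phases

*The searches and the duels of arm $k$.* Since $k\in \mathcal C_r$, the search has expected regret $\mathcal O(|A_r|/(\theta^4\delta_r))$. By Lemma 6(i) and (8), the duel of arm $k$ has expected regret $\mathcal O(L/\delta_r)$. Together they cost $\mathcal O(L|A_r|/\delta_r)$.

If $|A_r|\ge2$, this is $\mathcal O(1/L)\sum_iu_{i,r}$, because $h_{i,r}\ge L^2$. If $A_r=\{k\}$, then either $r=0$ and the cost is zero, or $|A_{r-1}|\ge2$ and the cost is $\mathcal O(1/L)\sum_iu_{i,r-1}$. The total over all regular phases is $\mathcal O(\theta^3)\,\mathbb EU$.

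*The duel of an arm $i\ne k$.* This duel has $\mathcal O(h_{i,r}/\delta_r^2)$ comparisons. By (8), the pulls of the leader cost $\mathcal O(\theta^3)u_{i,r}$ in expectation. The event $\Delta_{a_r}>\theta\delta_r$ has probability at most $\theta^3$, so the pulls of $i$ on this event also cost $\mathcal O(\theta^3)u_{i,r}$.

On the complementary event, $\Delta_i+2\theta\delta_r\le(1+3\theta)D$. By Lemma 6(iii) and $vw\le(1+\theta)\kappa$, the pulls of $i$ then cost at most
$$(1+\mathcal O(\theta))\,\kappa\,\frac{2\Delta_ih_{i,r}}{(\Delta_i+2\theta\delta_r)^2}\,\mathbb P(\text{reject}\mid\text{past})+\mathcal O(\theta^3)u_{i,r}.$$
The fraction is determined before the duel, so after taking expectations we may replace the conditional probability by the indicator of rejection. Each arm is rejected at most once, and by (9) the fraction is at most $W_i$. The expected regret of all regular phases is therefore at most
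$$(1+\mathcal O(\theta))\,\kappa\,\mathbb EW+\mathcal O(\theta^3)\,\mathbb EU. \tag{11}$$

#### Regret after the best arm is lost

Whether $k$ is lost is determined at the end of phase $\rho$. On this event let
$$Z=\Delta_{a_\rho}+\sum_{r>\rho}\Big(\Delta_{a_r}-\min_{i\in \mathcal C_r}\Delta_i\Big),$$
where the sum is over the phases that reach line 3. Since $a_{r-1}\in \mathcal C_r$, we have $\Delta_{a_r}\le Z$ for all $r\ge\rho$. By (4), the expectation of $Z$ given the history through phase $\rho$ is at most $\Delta_{a_\rho}+\delta_\rho$.

We charge $Z+2\delta_\rho$ to each of the at most $T$ remaining rounds within the horizon. This pays for all pulls of leaders. Three sources of excess remain.

*Searches.* Since $\mathcal C_r\subseteq \mathcal C_{r-1}$, each search is at most four times as long as the previous one. A search in a phase $r>\rho$ that starts by round $T$ thus has length at most $4T$. The best arm in $\mathcal C_r$ has gap at most $Z$, so the expected excess is at most $4T\theta^4\delta_r$.

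*Commitment in line 5.* By Lemma 6(ii), $d\cdot\mathbb P(\text{keep})\le2\delta_r$ for every $d$. The expected excess from committing in a phase $r>\rho$ is thus at most $2T\delta_r$.

*Duels.* Suppose that $i\in A_r$ for some $r>\rho$ and that $\Delta_i>Z+2\delta_\rho$. Then in each phase $s=\rho,\dots,r-1$, arm $i$ was kept in a duel with $d\ge2\delta_s$. Its pulls in the duel of phase $r$ cost at most $8\cdot4^{r-\rho}u_{i,\rho}$.

Given the history at the start of any fixed phase $s$, Lemma 6(ii) shows that $r-s$ consecutive outcomes of this kind have probability at most $\theta^{3(r-s)}$. Summing over all possible values $s$ of $\rho$, the expected cost is at most
$$\sum_{i,s}\mathbb Eu_{i,s}\sum_{r>s}8(4\theta^3)^{r-s}=\mathcal O(\theta^3)\,\mathbb EU.$$

Altogether, the expected regret after phase $\rho$ is at most
$$\mathcal O(T)\,\mathbb E\big[(\Delta_{a_\rho}+\delta_\rho)\mathbf 1(k\text{ is lost})\big]+\mathcal O(\theta^3)\,\mathbb EU. \tag{12}$$

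#### The risk of losing the best arm

Condition on the history through line 3 of a regular phase $r$. If $h_{k,r}\ge L^2+3$, then by (7) arm $k$ cannot retire in phase $r+1$. By Lemma 6(i), it is rejected with probability at most $e^{-(1+\theta)h_{k,r}}$. Whatever the value of $h_{k,r}$, the probability that $\rho=r$ and $k$ is lost is therefore at most $e^{2L^2+6-(1+\theta)h_{k,r}}$.

By (8) and the identity $T\delta_re^{-h_{k,r}}=F_k(g_r)/M$, the first term of (12) is at most
$$\mathcal O\Big(\frac{e^{2L^2}}{M}\Big)\,\mathbb E\sum_{r\le\rho}F_k(g_r)\,e^{-\theta h_{k,r}}.$$
Here $F_k(g_r)\le F_k(g_\rho)$, and (7) gives $\sum_{r\le\rho}e^{-\theta h_{k,r}}=\mathcal O(1/\theta)$. By (10) and the choice of $M$, the whole expression is $\mathcal O(\theta)F_k(\Delta)$.

Adding (11) and (12), and using (10) and $\kappa\ge\frac14$, we obtain
$$\overline{Reg}_T\le(1+\mathcal O(\theta))\,\kappa\,\mathbb E\,\mathcal L_HF(\Delta')+\mathcal O(\theta)F_k(\Delta).$$
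Taking $\theta$ to be a sufficiently small multiple of $\gamma$ proves the theorem with $c=M/\theta^3$. ∎

### 5.4 Proof of Theorem 1

#### Sufficiency (part (b))

Apply Theorem 2 to $F$ with accuracy $\gamma/3$, and let $c$ be its constant. Since $F\ge R/\alpha$, every $\Delta'$ in the supremum satisfies
$$\mathcal L_{cT}F(\Delta')\le\mathcal L_{\alpha cT}R(\Delta')\le\frac{R_k(\Delta')}{1+\gamma}\le\frac{R_k(\Delta)}{1+\gamma}.$$
Hence $\overline{Reg}_T\le\big(\frac{1+\gamma/3}{1+\gamma}+\frac\gamma3\big)R_k(\Delta)\le R_k(\Delta)$.

#### Necessity (part (a))

Let $\theta=\gamma/8$ and $H=\theta^3T/16$. Fix $\Delta\in[0,1]^K$ with $\Delta_k=0$ and $r=R_k(\Delta)<\infty$, and run the algorithm on the instance $\mu=\Delta$. Consider an arm $i$ with $\Delta_i>0$ and a value $\delta\in(0,1]$ with $s=R_i(\Delta+\delta)<H\delta$. All other terms in (3) vanish. Write
$$w=\frac{2\Delta_i\log(H\delta/s)}{(\Delta_i+\delta)^2}.$$

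*First case: $\mathbb EN_i\le\theta T$.* The event $N_i\le T/2$ has probability at least $1-2\theta$. After changing $\mu_i$ to $-\delta$, it has probability at most $2s/(T\delta)$. By (2),
$$\mathbb E[N_i]\frac{(\Delta_i+\delta)^2}2\ge(1-2\theta)\log\frac{T\delta}{2s}-\log2\ge(1-2\theta)\log\frac{H\delta}s.$$
Thus $w\le\Delta_i\mathbb E[N_i]/(1-2\theta)$.

*Second case: $\mathbb EN_i>\theta T$.* Let $x=r/(\theta T)$, so that $\Delta_i\le x$. We show that $w\le16Hx=\theta^2r$. If $x\ge1$, this follows from $s\ge1$ and $\log(H\delta)\le H\delta$.

If $x<1$, let $y=\delta+x$ and consider two instances.

* In the first, $\mu_i=0$ and $\mu_j=\Delta_j+y$ for $j\ne i$. By monotonicity its regret is at most $s$. Hence $\mathbb EN_k\le s/y$ and $\mathbb P(N_k>T/2)\le\frac14$.
* The second differs from the first only in that $\mu_k=-x$. Its positive gaps lie in $[x,4]$ and its gap vector dominates $\Delta$, so its regret is at most $r$. Hence $\mathbb P(N_k>T/2)\ge1-2\theta\ge\frac34$.

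By (2), $\frac sy\cdot\frac{(2y)^2}2\ge\frac12$, that is, $s\ge\frac1{4y}$. It follows that $\log(H\delta/s)\le4H\delta(\delta+x)$, and so $w\le8H(\Delta_i+x)\le16Hx$.

Fewer than $1/\theta$ arms fall into the second case. Summing over the arms gives $\mathcal L_HR(\Delta)\le r/(1-2\theta)+\theta r\le r/(1-\gamma)$. ∎

### 5.5 Proof of Theorem 5

#### Lower bound

Take an algorithm with regret at most $\lambda R$, and fix $x$ and $n$ with $\|n\|_1<T$. Draw a table of $n_j$ samples from $\mathcal N(x_j,1)$ for each arm $j$. Feed them to the algorithm until it first requests a sample that is not in the table. This happens by round $T$. For some arm $i$, the event $E$ that this request is for $i$ has probability $P(E)\ge1/K$.

Now fix $\mu$ and $z$, and let the attacker add $z_j/n_j$ to each of the first $n_j$ observations of arm $j$. Let $P'$ be the resulting law of the table and of the randomness of the algorithm. By the Cauchy–Schwarz inequality,
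$$P(E)^2\le P'(E)\,\mathbb E_{P'}\Big[\Big(\frac{dP}{dP'}\Big)^2\Big]=P'(E)\exp\Big(\sum_{j:n_j>0}n_j\Big(x_j-\mu_j-\frac{z_j}{n_j}\Big)^2\Big).$$
On $E$, arm $i$ is pulled at least $n_i+1$ times. Hence $(n_i+1)\Delta_i(\mu)P'(E)\le\lambda R(\mu,\|z\|_1)$. Since $i$ does not depend on $\mu$ or $z$, this gives $J_i(x,n)\le K^2\lambda$.

#### Upper bound

Let $n_j$ be the number of batches played on arm $j$, and let $x_j$ be the average of its observations, with $x_j=0$ if there are none. Play an arm minimizing $J_i(x,n)$ for the next $m$ rounds, and repeat.

Let $\xi_{j,n}$ be the sum of the first $mn$ noise variables of arm $j$, divided by $\sqrt{mn}$. The variables $V_j=\max_{1\le n\le T}\xi_{j,n}^2$ are independent.

In the definition of $J_i$, choose the true $\mu$ and let $z_j$ be the net shift applied to arm $j$ so far, divided by $m$. Then $\|z\|_1\le C$. Hence, whenever arm $i$ is selected,
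$$(n_i+1)\Delta_i(\mu)\le\Lambda(R)\,R(\mu,C)\exp\Big(\frac1m\sum_jV_j\Big).$$
Applying this to the last batch of each arm gives
$$\overline{Reg}_T\le Km\,\Lambda(R)\,R(\mu,C)\,\big(\mathbb Ee^{V_1/m}\big)^K.$$

The Gaussian maximal inequality on dyadic blocks gives $\mathbb P(V_1>y)\le2(1+\log_2T)e^{-y/4}$. Integrating, $\mathbb Ee^{V_1/8}\le3+2\log_2T$. By Jensen's inequality,
$$\big(\mathbb Ee^{V_1/m}\big)^K\le(3+2\log_2T)^{8K/m}\le e.\qquad∎$$

## 6 Discussion

For concave regret bounds, the argument of Lai and Robbins captures every obstruction at every horizon, including the leading constant. Refined logarithms, minimax rates, and trade-offs between arms are different solutions of one inequality, and one algorithm attains each of them when given it as input.

The results have limitations. The constant inside the logarithm in Theorem 2 is exponential in a power of $1/\gamma$, so Algorithm 1 is not intended for practical use. The horizon must be known. We do not know whether Theorem 1(b) holds, up to a universal factor, under monotonicity alone.

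Algorithm 1 also does not share the robustness of Tsallis-INF to corruptions. Theorem 5 does cover corruptions, but its lower bound uses an attacker who sees the chosen arm, and such an attacker is stronger than the one in Masoudian and Seldin (2021). We do not characterize the achievable bounds under their self-bounding constraint with $C>0$.

## References

* J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
* P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.
* P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61, 2010.
* A. Balsubramani. Instance-dependent sequential limits as an exact information ledger. arXiv:2610.42133, 2026.
* D. J. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
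* D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
* A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44, 2019.
* H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
* J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 16, 2015.
* T. Jin and H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118, 2026.
* Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
* Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
* T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15, 1987.
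* T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.
* T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
* T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 19, 2018.
* T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
* S. Masoudian and Y. Seldin. Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions. *COLT*, 2021.
* A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.
* A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16, 1945.
* C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
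* Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.
* J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.

## Appendix A. Proof of Lemma 6

The bound $Q\le7h/\delta^2$ follows from $h\ge L^2$. Let $\zeta_n=\sum_{s\le n}(X_s-d)$ be the noise in the second stage. For every $\eta$, the process $\exp(\eta\zeta_n-nv\eta^2/2)$ is a supermartingale.

*Part (i).* If $d\le0$, then $\exp(xY_n/v)$ is a supermartingale, and Ville's inequality bounds the probability of rejection by $e^{-h}$. To continue beyond step $n\ge4L/\delta^2$, the second stage needs $\zeta_n\ge n\delta/4$. This has probability at most $e^{-n\delta^2/64}$. Summing over $n$ and adding the first stage gives $\mathbb EQ\le7L/\delta^2$.

*Parts (ii) and (iii).* Let $G$ be the event that $|x-d|\le\theta D$ and that $\zeta_n>-L/\delta-n\theta D/2$ throughout the second stage. By the sub-Gaussian tail bound and Ville's inequality,
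$$\mathbb P(G^c)\le2e^{-L\theta^2D^2/(4\delta^2)}+e^{-L\theta D/(2\delta)}\le\frac{12\delta}{L\theta^2D}\le\frac{\theta^3\delta}D.$$

Suppose that $G$ holds and $x\ge\delta$. Then $d\ge(1-\theta)D$ and $(1-\theta)D\le x\le(1+\theta)D$. It follows that
$$Y_n>-\frac L\delta+\frac{n(1-4\theta)D}2.$$
The lower boundary is therefore never reached, and the arm is rejected within
$$\frac{2vh}{(1-5\theta)D^2}+\frac{4L}{\delta^2}\le\frac{6h}{\delta^2}$$
comparisons of the second stage.

If $d\ge2\delta$, then $G$ implies $x\ge\delta$, which proves (ii).

For (iii), note that on $G$ the second stage either does not start or ends in a rejection within the time just given. On $G^c$ we use $Q\le7h/\delta^2$. Hence
$$\mathbb EQ\le\frac{2vh}{(1-5\theta)D^2}\,\mathbb P(\text{reject})+\frac{6L}{\delta^2}+\frac{7\theta^3h}{\delta^2},$$
and $6L\le\theta^3h$. ∎

## Appendix B. Proofs of the Corollaries

#### Proof of Corollary 3

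Suppose an algorithm achieves $R$ up to gap 1. Divide its observations by 4 and add independent $\mathcal N(0,15/16)$ noise. For gaps up to 4, the resulting algorithm has regret at most $4R_k(\Delta/4)\le64R_k(\Delta)$. Theorem 1(a) with $\gamma=\frac12$ and its constant $c_1\ge2$ gives $64R\ge\frac12\mathcal L_T(64c_1R)$. Hence $64c_1R\ge\mathcal L_T(64c_1R)$.

Conversely, if $R\ge\mathcal L_TR$, then $c_1R\ge2\mathcal L_{c_1T}(c_1R)$, and Theorem 1(b) applies to $c_1R$. Both statements hold with $c=64c_1$. ∎

#### Proof of the upper bounds in Corollary 4

Apply Theorem 2 with accuracy $\gamma/2$ to the concave bound
$$F_i(\Delta)=1+b_i+\min\Big\{\sum_{j\ne i}\frac1{\Delta_j},\ \sqrt{KT}\Big\},$$
and let $H=cT$ be the parameter of $\mathcal L$ in that theorem.

For any gap vector, rank the arms other than $k$ by increasing gap. If arm $i$ has rank $m$, then $F_i(\Delta+\delta)\ge\min\{m/(\Delta_i+\delta),\sqrt{KT}\}$. Using $\log^+z\le\min(z,\sqrt z)$, the $i$-th term of $\mathcal L_HF$ is at most $2\sqrt{H/m}+H/\sqrt{KT}$. Summing over the ranks proves the worst-case bound. It also proves (5) when $S\ge\sqrt{KT}$.

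Now let $S<\sqrt{KT}$. Put $z=1+\delta/\Delta_i$ and $S_i=\sum_{j:\Delta_j\ge\Delta_i}1/\Delta_j$. Then $F_i(\Delta+\delta)\ge(S_i+b_i)/z$. Since $2\log z\le z^2$, the $i$-th term of $\mathcal L_HF$ is at most
$$\frac2{\Delta_i}\Big(\log^+\frac{H\Delta_i}{S_i+b_i}+1\Big)\le\frac2{\Delta_i}\Big(\log\Big(1+\frac{H\Delta_i}{S+b_i}\Big)+\log\frac S{S_i}+1\Big).$$
Moreover, $\sum_{i\ne k}\frac1{\Delta_i}\log\frac S{S_i}\le\int_0^S\log\frac Su\,du=S$. With $y_i=1/\Delta_i$ we obtain
$$\mathcal L_HF(\Delta)\le2\sum_{i\ne k}y_i\Big(\log\Big(1+\frac H{y_i(S+b_i)}\Big)+2\Big).$$

The same bound holds at every $\Delta'\ge\Delta$. With $S=\sum_iy_i$, each partial derivative of the sum with respect to $y_j$ is at least $2-1-\sum_iy_i/(S+b_i)\ge0$. The value at $\Delta$ therefore also bounds the supremum in Theorem 2. Replacing $H$ by $T$ inside the logarithm costs at most $2S\log(H/T)$, which proves (5).

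#### Proof of the lower bound in Corollary 4

Let $r=R_k(\Delta)$, let $\theta$ be a small multiple of $\gamma$, and take $\delta=\theta\Delta_i$ in (3). After swapping the labels $i$ and $k$, the gaps of the modified instance dominate $\theta\Delta$. By symmetry and (1), $R_i(\Delta+\delta)\le\theta^{-2}r$. Theorem 1(a) with accuracy $\theta$ gives
$$r\ge(2-\mathcal O(\theta))\sum_{i\ne k}\frac1{\Delta_i}\log^+\frac{T\Delta_i}{cr}\ge(2-\mathcal O(\theta))\sum_{i\ne k}\frac1{\Delta_i}\log^+\frac{T\Delta_i}{S}-2S\log^+\frac{cr}S.$$
Finally, $2S\log^+(cr/S)\le\theta r+2S\log(2c/\theta)$ and $\log(1+z)\le1+\log^+z$. Rearranging gives (6). ∎
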